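# A Polynomial-Time Stability Test for Polytopic Polynomial Matrices with Unknown Gains and a Fixed Library of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the entries of a square matrix range independently over polytopes of real polynomials, each multiplied by an unknown nonnegative gain, with structurally singular choices excluded. Fix a stability region $D$ whose complement is connected, has interior points and meets the real axis. If the vertex polynomials are products of factors from a fixed finite library, robust $D$-stability can be decided exactly in deterministic polynomial time, for every interconnection pattern. If the library is part of the input, the problem is coNP-hard. As an application, one can decide in polynomial time whether the signs of the coefficients of a polynomial matrix of arbitrary degree exclude roots in the open right half plane.

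## 1 Introduction

Kharitonov's theorem [1] and the Edge Theorem [2] reduce the stability of an infinite family of polynomials to a few vertices or segments. The known reductions for matrices are much more expensive. Kokame and Mori [3] treated interval polynomial matrices. Wang, Wang and Yu [4] treated matrices with polytopic entries, and showed that it is enough to let one entry in each row and column move along an edge. Their testing set involves all $n!$ permutations, each with $n$ free parameters. An efficient test in this generality is unlikely, because stability of interval matrices is already NP-hard [5].

A second line of work asks for stability regardless of the strength of the couplings. Quirk and Ruppert [6] studied when the signs of $A$ force $\dot x=Ax$ to be stable. Their theory was completed in [7], given fast algorithms in [8], and related to generic stability in [9]. It rests on a special feature of $sI-A$: every feedback cycle of length three or more can be made unstable, so only trees remain. This feature is lost for descriptor systems and general polynomial matrices. For constant matrices the question is already equivalent to Pólya's permanent problem, solved by Robertson, Seymour and Thomas [10] and by McCuaig [11]. For networks of dynamic components, phase criteria have been developed for single loops [12] and for cactus networks [13].

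This paper studies the families of [4] when each entry also carries an unknown gain. For any fixed finite library of component polynomials, robust stability is decidable in polynomial time, with no restriction on the size or pattern of the matrix (Theorem 1). Unless P = NP, the library must be fixed (Theorem 3). The library $\{s\}$ gives polynomial-time tests for sign semistability of polynomial matrices and, among semistable patterns, for generic stability (Theorem 4).

The row and column expansions of [4] reduce the problem to a condition on exponentially many cycles. The main work is to test all of them at once. For this we count the pairs of perfect matchings in which a fixed number of prescribed edges lie on one cycle, in an arbitrary Pfaffian bipartite graph (Theorem 2). The planar step makes Kenyon's method [14] algorithmic. Other close results are the connection probabilities for boundary vertices of planar graphs [15] and the decision algorithm for two disjoint alternating paths [16].

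## 2 Preliminaries

**Definition 1** Throughout, $D\subset\mathbf C$ is a set whose complement $\Omega$ is connected, has interior points, and contains a real point $s_0$. A polynomial is *$D$-stable* if it has no root in $\Omega$. A polynomial matrix is $D$-stable if its determinant is, and a family is $D$-stable if all its members are. We say *Hurwitz stable* when $D$ is the open left half plane, and *semistable* when $D$ is the closed left half plane. The degree of the determinant need not be constant.

**Definition 2** Let $\mathcal P_{ij}$, $i,j=1,\dots,n$, be polytopes of real polynomials, given by their vertices. Their *graph* $G=(V,E)$ is the bipartite multigraph on the rows and columns with one edge $e$ from row $i$ to column $j$ for each nonzero vertex polynomial $p_e$ of $\mathcal P_{ij}$. For $x\in[0,\infty)^E$ put

$$A(x)_{ij}=\sum_{e\text{ joins }i\text{ to }j}x_e\,p_e .$$

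These are exactly the matrices $(\kappa_{ij}p_{ij})$ with $p_{ij}\in\mathcal P_{ij}$ and gains $\kappa_{ij}\ge0$. Summing over the perfect matchings $M$ of $G$,

$$\det A(x)=\sum_M x^Mp_M,\qquad x^M=\prod_{e\in M}x_e,\qquad p_M=\operatorname{sgn}(M)\prod_{e\in M}p_e .$$

Call $x$ *admissible* if its support contains a perfect matching. All other $x$ give structurally singular matrices. The *family with unknown gains* is

$$\mathcal C=\{A(x):x\text{ admissible}\}.$$

We always assume that $G$ has a perfect matching.

**Definition 3** A *library* $\mathcal Q$ is a finite set of nonzero real polynomials. The family $\mathcal C$ is *built on* $\mathcal Q$ if every $p_e$ is a nonzero constant times a product of powers of members of $\mathcal Q$. An instance lists $G$, the signs of the constants, and the exponents.

**Definition 4** Signs $\sigma_e=\pm1$ on the edges are *coherent* if $\operatorname{sgn}(M)\prod_{e\in M}\sigma_e$ is the same for all perfect matchings $M$. A bipartite graph is *Pfaffian* if it has coherent signs. Two perfect matchings are *adjacent* if their symmetric difference is a single cycle; two parallel edges count as a cycle. A cycle is *conformal* if the vertices outside it can be perfectly matched.

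A *brace* is a bipartite graph with $n\ge3$ rows and $n$ columns in which deleting any two rows and any two columns leaves a graph with a perfect matching.

If one row and one column are deleted from a brace, every remaining edge lies in a perfect matching of what remains. What remains is also connected. Otherwise, deleting a row from one component and a column from another would contradict the definition.

**Definition 5** Given an ordered pair $(M,N)$ of perfect matchings, direct the edges of $M$ from rows to columns and those of $N$ from columns to rows. Directed edges are called *arcs*. They form disjoint directed cycles, the *loops* of the pair. An edge of $M\cap N$ gives a *trivial* loop with two opposite arcs. The other loops are the cycles of $M\triangle N$. For edge weights $x$, the *weight* of the pair is $x^Mx^N$.

Suppose that some edges are marked. The *record* of a pair lists the marked arcs that it uses and the cyclic order in which each loop visits them. The *table* of the graph gives, for each record, the total weight of the pairs having that record.

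We use four published results. Parallel edges do not affect the first three.

**Fact 1** ([10]) In polynomial time one can decide whether given signs are coherent, and find coherent signs for a Pfaffian bipartite graph. Planar bipartite graphs are Pfaffian [17].

**Fact 2** ([18, 19]) Let $G$ be connected and bipartite, with at least three rows and with every edge in a perfect matching. If $G$ is not a brace, one can find in polynomial time a *tight cut*. This is a partition $V=V_1\cup V_2$, with $|V_1|,|V_2|\ge3$, such that every perfect matching has exactly one edge between the parts. Shrinking either part to a vertex gives a connected bipartite graph with every edge in a perfect matching. This graph is Pfaffian if $G$ is.

**Fact 3** ([10, 11]; see also [20]) A Pfaffian brace is planar, or is the 14-vertex Heawood graph, or has two rows and two columns whose deletion leaves at least three components.

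**Fact 4** ([21]; see [14, Theorem 3]) Let $\Sigma$ be the plane with finitely many points removed. A *lamination* $\Lambda$ is an isotopy class of finite, possibly empty, families of disjoint noncontractible simple closed curves in $\Sigma$. The functions $g\mapsto\prod_{\gamma\in\Lambda}\operatorname{tr}g(\gamma)$ on $\operatorname{Hom}(\pi_1\Sigma,SL_2(\mathbf C))$ are linearly independent.

## 3 Main Results

### 3.1 Polytopic Polynomial Matrices with Unknown Gains

**Theorem 1** Fix $D$ and a library $\mathcal Q$. There is a deterministic polynomial-time algorithm that decides whether a family $\mathcal C$ built on $\mathcal Q$ is $D$-stable.

The proof uses a counting theorem, proved in Section 3.2, and a reduction to segments.

**Theorem 2** Fix $h\ge1$. Given a Pfaffian bipartite multigraph and arcs $\alpha_1,\dots,\alpha_h$, not necessarily distinct, one can compute in polynomial time the number $\nu(\alpha_1,\dots,\alpha_h)$ of pairs $(M,N)$ in which all these arcs lie on one loop.

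**Lemma 1** $\mathcal C$ is $D$-stable if and only if every $p_M$ is $D$-stable and $p_M+tp_N$ is $D$-stable for all adjacent $M,N$ and all $t>0$.

Proof: For necessity, take $x$ supported on $M$ or on $M\cup N$.

For sufficiency, note that the nonzero real numbers $p_M(s_0)$ and $p_N(s_0)$ have the same sign when $M,N$ are adjacent. Any two perfect matchings are joined by a chain of adjacent ones, so all $p_M(s_0)$ have the same sign.

We use induction on the size of the support of an admissible $x$. We may assume that each edge of the support lies in a perfect matching of the support, since the other edges do not affect the determinant.

Suppose that every vertex meets at most two edges of the support. Then the support consists of disjoint edges and cycles $C$. For a perfect matching $M$ in it,

$$\det A(x)=x^Mp_M\prod_C\Big(1+t_C\,\frac{p_{M\triangle C}}{p_M}\Big),\qquad t_C>0,$$

and no factor vanishes on $\Omega$.

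Otherwise some vertex meets edges $e_1,\dots,e_d$ of the support with $d\ge3$. Expand along that row or column, as in [4]:

$$\det A(x)=T_1+\dots+T_d,$$

where $T_a$ collects the terms containing $e_a$. For $a\ne b$ and $t\ge0$, the polynomial $T_a+tT_b$ is the determinant of an admissible member with smaller support. Hence $T_a/T_b$ is continuous on $\Omega$ and avoids $(-\infty,0]$.

Its principal argument $\theta_{ab}\in(-\pi,\pi)$ is therefore continuous, and it vanishes at $s_0$. The continuous function $\theta_{ab}-\theta_{a1}+\theta_{b1}$ takes values in $2\pi\mathbf Z$, so it is zero on the connected set $\Omega$. Thus, at each point of $\Omega$, the numbers $\theta_{a1}$ lie in an interval of length less than $\pi$. The $T_a$ lie in an open half plane bounded by a line through $0$, and their sum is nonzero. ∎

**Proof of Theorem 1:** Delete the edges that lie in no perfect matching. Factor the members of $\mathcal Q$ into real irreducible polynomials, once and for all. If a remaining $p_e$ has a factor with a root in $\Omega$, the family is not $D$-stable.

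Otherwise let $q_1,\dots,q_k$ be the distinct irreducible factors of the library without roots in $\Omega$, normalized by $q_j(s_0)=1$. Positive constants can be absorbed in $x$, so we may write

$$p_e=\sigma_e\,q^{w_e},\qquad \sigma_e=\pm1,\quad w_e\in\mathbf Z_{\ge0}^k,\quad q^a=q_1^{a_1}\cdots q_k^{a_k}.$$

If $\sigma$ is not coherent, some segment in Lemma 1 has a root at $s_0$. We test this by Fact 1, and from now on assume coherence. Then $G$ is Pfaffian and

$$p_M/p_N=q^{w(M)-w(N)},\qquad w(M)=\sum_{e\in M}w_e .$$

Define

$$W=\{a\in\mathbf Z^k:\ q^a(s)\notin(-\infty,0]\text{ for all }s\in\Omega\}.$$

This set contains $0$ and depends only on $D$ and $\mathcal Q$. We claim that it is finite.

Take a closed disc in $\Omega$. Let $\varphi_j$ be a continuous argument of $q_j$ on the disc, minus its value at the centre. If $\sum a_j\varphi_j\equiv0$ with real $a_j$, then $\sum a_j\log q_j$ is constant, so $\sum a_jq_j'/q_j\equiv0$. Taking residues gives $a=0$. Hence $\max|\sum a_j\varphi_j|$ is a norm on $\mathbf R^k$. This norm is less than $2\pi$ on $W$, which proves the claim.

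Give an arc $\alpha$ of the edge $e$ the vector $w(\alpha)=w_e$ if it leaves a row, and $w(\alpha)=-w_e$ otherwise. Let $w(L)$ be the sum along a loop $L$. Trivial loops have $w(L)=0$. A nontrivial loop $L$ of $(M,N)$ is the only nontrivial loop of the adjacent pair $(M,M\triangle L)$, and $w(L)=w(M)-w(M\triangle L)$. By Lemma 1, $\mathcal C$ is $D$-stable exactly when $w(L)\in W$ for every loop of every pair.

Now consider the fixed polynomial

$$\Phi(y)=\prod_{a\in W}\|y-a\|_2^2 .$$

It has integer coefficients and no constant term. It is nonnegative and vanishes exactly on $W$. Therefore

$$\mathcal C\text{ is }D\text{-stable}\iff\sum_{(M,N)}\ \sum_{L\text{ loop of }(M,N)}\Phi(w(L))=0. \tag{1}$$

A monomial $y_{j_1}\cdots y_{j_h}$ contributes to the sum in (1) its coefficient times

$$\sum_{\alpha_1,\dots,\alpha_h}w(\alpha_1)_{j_1}\cdots w(\alpha_h)_{j_h}\ \nu(\alpha_1,\dots,\alpha_h).$$

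Here $1\le h\le2|W|$, and there are $(2|E|)^h$ terms. Theorem 2 evaluates each of them exactly in polynomial time. ∎

**Remark 1** The algorithm also locates an instability. Delete edges as long as a perfect matching remains and the test still fails. By Lemma 1, what is left is one perfect matching or the union of two adjacent ones.

### 3.2 Pairs of Perfect Matchings

We prove Theorem 2 by treating planar graphs, then braces, then the general case.

**Lemma 2** Fix $f$. The table of a planar bipartite multigraph with positive rational weights and $f$ marked edges can be computed in polynomial time.

Proof: Choose coherent signs and a polygonal drawing of polynomial size. Across each marked edge draw a short segment that meets no other edge. Remove its two ends from the plane, and draw a ray from one end to infinity. Take the rays parallel, in a general direction, and the segments sufficiently short.

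These $2f$ segments and rays will be called *slits*. They are disjoint, avoid the vertices, and cut the punctured plane into a disc with $4f$ sides. The edges cross them a polynomial number $b$ of times. The fundamental group is free with one generator per slit, and the word of a curve lists its signed crossings.

Assign a matrix of $SL_2(\mathbf C)$ to each generator. Let $g_e$ be the product along $e$ from its row to its column, and $g_L$ the product along a loop $L$. Let $K(g)$ be the $2n\times2n$ matrix whose $(i,j)$ block is $\sum\sigma_ex_eg_e$, over the edges from row $i$ to column $j$. Kenyon's identity [14] reads

$$\det K(g)=\sum_{(M,N)}x^Mx^N\prod_L\tfrac12\operatorname{tr}g_L. \tag{2}$$

We recall why it holds. Each monomial in $x$ on either side describes disjoint doubled edges and cycles covering all vertices. Its coefficient on the left is a product over these components, because permuting $2\times2$ blocks introduces no sign. A doubled edge gives $x_e^2$. On a cycle, multiplication of block rows and columns by elements of $SL_2$ makes all but one of the $g_e$ equal to $I$. Triangularizing the last one gives the determinant $u^2+uv\operatorname{tr}g_L+v^2$, where $u,v$ are the two terms of the scalar determinant of the cycle. Coherence gives $uv=\prod x_e$. On the right of (2), each of the two orientations of the cycle contributes half of this middle term.

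Multiply each marked weight $x_e$ by an indeterminate $z_e$. The coefficient of a monomial $z^m$ in (2) is

$$\sum_\Lambda c_{m,\Lambda}\prod_{\gamma\in\Lambda}\tfrac12\operatorname{tr}g_\gamma. \tag{3}$$

Here $c_{m,\Lambda}$ is the total weight of the pairs that use each marked edge $e$ exactly $m_e$ times and whose noncontractible loops form $\Lambda$.

Only polynomially many laminations can occur. After an isotopy that removes crossings, such a lamination meets the disc in at most $b$ disjoint chords, each joining two different sides. It is determined by the number of chords between each two sides. So there are at most $(b+1)^{8f^2}$ candidates. Discard those whose chords must cross or do not match up along the slits. For the others, read off the cyclic words, which are reduced and nonempty, and remove repetitions.

Write each generator as

$$\begin{pmatrix}1&\xi\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\eta&1\end{pmatrix}\begin{pmatrix}1&\zeta\\0&1\end{pmatrix}.$$

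Such matrices are dense in $SL_2(\mathbf C)$. The determinant and all the trace products become polynomials of polynomial degree in at most $7f$ variables, with coefficients of polynomial bit length. They can be expanded by interpolation. By Fact 4, comparing coefficients in (3) determines all $c_{m,\Lambda}$ through a rational linear system of polynomial size.

It remains to recover the records. Marked edges with $m_e=2$ are trivial loops. For a nontrivial loop, delete the ray letters from its word. The result lists its marked arcs in order. No generator occurs twice, so the list is cyclically reduced. It is therefore determined by the homotopy class of the loop, and it is empty if the loop is contractible.

Thus $(m,\Lambda)$ determines the record up to reversal of loops. Reversing a loop exchanges $M$ and $N$ on it and preserves the weight. So $c_{m,\Lambda}$ is shared equally among these records. ∎

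Next let $G$ be a Pfaffian brace with a set $X=\{r_1,r_2,c_1,c_2\}$ as in the last case of Fact 3. Partition $V\setminus X$ into nonempty sets $H_1,H_2,H_3$ with no edges between them. Partition $E$ into classes $E_1,E_2,E_3$ so that the edges of $E_a$ have both ends in $H_a\cup X$.

For $S\subset X$, let $Z^a_S$ be the sum of the monomials of all matchings in $E_a$ that cover exactly $H_a\cup S$. Write $Z^a_{ij}$ when $S=\{r_i,c_j\}$. Let $G_a$ consist of $(H_a\cup X,E_a)$ and a new 4-cycle on $X$.

**Lemma 3** For $a=1,2,3$, the polynomials $Z^a_\emptyset$ and $Z^a_{ij}$ are nonzero, and

$$Z^a_\emptyset Z^a_X=Z^a_{11}Z^a_{22}+Z^a_{12}Z^a_{21}. \tag{4}$$

Each $G_a$ is a Pfaffian brace. Every 4-cycle of $G$ has its vertices in a single set $H_a\cup X$.

(For four vertices on a face of a planar graph, (4) is Kuo's condensation formula [22].)

Proof: Since $G-X$ has a perfect matching, $Z^a_\emptyset\ne0$, and $H_a$ has equally many rows and columns. Delete the two vertices of $X$ other than $r_i,c_j$. The remaining graph is connected, so some edge joins $H_a$ to $\{r_i,c_j\}$. Extend this edge to a perfect matching of that graph. By counting rows and columns, both $r_i$ and $c_j$ are matched into $H_a$. Hence $Z^a_{ij}\ne0$.

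Let $K$ be the scalar matrix of $G$ with coherently signed indeterminate weights, and $K_a$ the matrix of $E_a$ on $H_a\cup X$. Let $\delta_a$ be the determinant of the block on $H_a$, and $B^a$ the $2\times2$ Schur complement of this block in $K_a$.

The minors of $K_a$ on $H_a$, on $H_a\cup\{r_i,c_j\}$ and on $H_a\cup X$ each have terms of a single sign. Indeed, the vertices of $G$ that they omit can be matched using the other two classes. Consequently

$$\delta_a=\pm Z^a_\emptyset,\qquad B^a_{ij}=\varepsilon^a_{ij}\,Z^a_{ij}/Z^a_\emptyset,\qquad \delta_a\det B^a=\pm Z^a_X,$$

with signs $\varepsilon^a_{ij}$. Moreover,

$$\det K=\pm\,\delta_1\delta_2\delta_3\Big(\sum_a\det B^a+\sum_{a\ne b}\big(B^a_{11}B^b_{22}-B^a_{12}B^b_{21}\big)\Big).$$

Different summands give different monomials, since a monomial shows which class covers each vertex of $X$. By coherence, the signs $\varepsilon^a_{11}\varepsilon^b_{22}$ and $-\varepsilon^a_{12}\varepsilon^b_{21}$, for $a\ne b$, are all equal.

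Given two values of $a$, choose the third as $b$. This shows that $\varepsilon^a_{ij}=\varepsilon_{ij}$ does not depend on $a$, and that $\varepsilon_{11}\varepsilon_{22}=-\varepsilon_{12}\varepsilon_{21}$. Expanding $\det B^a$ now gives (4).

Give the new edge $r_ic_j$ of $G_a$ the sign $\varepsilon_{ij}$ and the weight $y_{ij}$. The determinant of $G_a$ is then, up to sign,

$$Z^a_X+y_{11}Z^a_{22}+y_{22}Z^a_{11}+y_{12}Z^a_{21}+y_{21}Z^a_{12}+(y_{11}y_{22}+y_{12}y_{21})Z^a_\emptyset .$$

So $G_a$ is Pfaffian.

Delete two rows and two columns of $G_a$ from $G$, and take a perfect matching of the rest. Its edges outside $E_a$ cover equally many rows and columns of $X$, and can be replaced by edges of the new cycle. So $G_a$ is a brace.

Finally, suppose that a 4-cycle meets $H_a$ in a vertex $u$ and also meets another set $H_b$. Its other two vertices lie in $X$ and are of the same kind, say $r_1,r_2$. In $G_a$ these rows have three common neighbours $c_1,c_2,u$. Every 4-cycle of a brace is conformal. Coherence would therefore make the three signs $\sigma_{r_1c}\sigma_{r_2c}$, for $c=c_1,c_2,u$, pairwise opposite. This is impossible. ∎

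**Lemma 4** Fix $f$. The table of a Pfaffian brace with positive integer weights and at most $f$ marked edges can be computed in polynomial time.

Proof: We use a recursion on Pfaffian braces with positive rational weights whose edges are partitioned into *bundles*. A bundle is a single edge or a 4-cycle. At most $f$ bundles are marked, so at most $4f$ edges are marked. Initially all bundles are single edges.

If the brace is planar, apply Lemma 2. If it has 14 vertices, enumerate the pairs. Otherwise find $X$ as in Fact 3 by trying all sets of four vertices. By Lemma 3, the classes $E_a$ can be chosen as unions of bundles.

The restriction of a pair to $E_a$ is called a *piece*. It consists of two matchings, covering $H_a\cup S$ and $H_a\cup S'$, where each of $S,S'\subset X$ has equally many rows and columns. Its arcs form loops and directed paths, and the ends of the paths are the vertices of $S\triangle S'$.

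The *type* of a piece lists $S$, $S'$, the ends of each path, and the order of the marked arcs on each path and loop. The number of types is bounded in terms of $f$. Three pieces form a pair in $G$ exactly when their sets $S$ partition $X$ and their sets $S'$ partition $X$. The three types then determine the record. So the table is determined by the total weight of each type in each class.

*Case 1: at least two classes contain marked bundles.* In each $G_a$, give the new cycle unit weights and mark it as one bundle. There are still at most $f$ marked bundles. Compute the table of $G_a$ recursively.

For given $S,S'$, fix matchings of $X\setminus S$ and $X\setminus S'$ in the new cycle. Pieces with these sets correspond bijectively to pairs in $G_a$ that use exactly these new arcs. Deleting the new arcs from the loops gives the paths of the piece, so the record of the pair determines the type. We obtain all the type weights, and hence the table of $G$.

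*Case 2: all marked bundles lie in one class, say $E_1$.* For $a=2,3$, replace $H_a$ and $E_a$ by one unmarked bundle, a 4-cycle on $X$ with weights

$$y_{ij}=Z^a_{ij}/Z^a_\emptyset .$$

These weights are computed from the minors in the proof of Lemma 3. We claim that the replacement divides every type weight in class $a$ by $(Z^a_\emptyset)^2$.

The pieces with given $S,S'$ have total weight $Z^a_SZ^a_{S'}$. By (4), this total is divided by $(Z^a_\emptyset)^2$. If $|S\triangle S'|\le2$, there is only one possible type, and the claim follows.

Otherwise $S'=X\setminus S$ and there are two paths. The monomial of a piece determines how they pair the four vertices. In a monomial of $Z^a_\emptyset Z^a_X$, each path joins a row to a column. In a monomial of $Z^a_{11}Z^a_{22}$, the path from $r_1$ ends at $c_1$ or at $r_2$. The second possibility is excluded, because by the polynomial identity (4) the same monomial occurs in $Z^a_\emptyset Z^a_X$.

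Thus all monomials of $Z^a_{11}Z^a_{22}$ have the pairing $r_1c_1,\ r_2c_2$. Likewise all monomials of $Z^a_{12}Z^a_{21}$ have the pairing $r_1c_2,\ r_2c_1$. Identity (4) splits $Z^a_\emptyset Z^a_X$ between these two pairings. The 4-cycle has the same pairings, with weights $y_{11}y_{22}$ and $y_{12}y_{21}$. This proves the claim.

The new graph is $G_1$ with some parallel edges added. Compute its table recursively and multiply by $(Z^2_\emptyset Z^3_\emptyset)^2$.

*Running time.* The positive numbers $|V(G_a)|-4$ add up to $|V|-4$, so there are $O(|V|)$ calls. It remains to bound the bit lengths.

For a bundle $R$, let $Z^R_S$ be the total weight of its matchings that cover exactly $S$. We maintain a positive integer $d_R$ such that all $d_RZ^R_S$ are integers, and put $\mu_R=d_R\sum_SZ^R_S$. An initial edge has $d_R=1$ and $\mu_R=1+x_e$. A new cycle in Case 1 has $d_R=1$ and $\mu_R=7$.

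For the cycle replacing $E_a$ in Case 2, take the multiplier $d^*Z^a_\emptyset$, where $d^*=\prod_{R\subset E_a}d_R$. By (4), its scaled matching weights are the numbers $d^*Z^a_S$. Expanding bundle by bundle shows that they are integers with sum at most $\prod_{R\subset E_a}\mu_R$. So $\prod_R\mu_R$ grows by at most a factor 7 at each level of the recursion. All weights and table entries therefore have polynomial bit length. ∎

**Proof of Theorem 2:** For a set $Y$ of at most $h$ vertices, the *$Y$-record* of a pair lists the entering and leaving arcs at each vertex of $Y$, and the cyclic order in which each loop visits $Y$. There are polynomially many $Y$-records. We compute the total weight of each, for positive integer edge weights. Taking unit weights and letting $Y$ be the set of tails of the $\alpha_j$ then gives $\nu$.

Delete the edges that lie in no perfect matching, and treat the components separately. With at most two rows, enumerate the pairs. For a brace, go through all choices of entering and leaving arcs at $Y$, mark their edges, and apply Lemma 4 with $f=2h$.

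Otherwise take a tight cut from Fact 2. Let $G'$ and $G''$ be obtained by shrinking $V_2$ and $V_1$, respectively. Every pair has exactly one arc from $V_1$ to $V_2$ and one arc back. Pairs in $G$ correspond to a pair in $G'$ and a pair in $G''$ that agree on these two arcs. The loops through the two shrunken vertices are spliced together, and the other loops are unchanged.

Suppose that $Y$ meets both parts. In each smaller graph, take its part of $Y$ together with the shrunken vertex. This is a set of at most $h$ vertices. Keep the weights of the cut edges in $G'$, and set them to 1 in $G''$. One recursive call on each graph, followed by splicing of compatible records, gives the answer.

Suppose instead that $Y$ lies in one part, say $V_1$. For each cut edge $e$ with end $u\in V_2$, multiply $x_e$ by the total weight of the perfect matchings of $V_2\setminus\{u\}$. This positive integer is the absolute value of a minor of the coherently signed matrix of $G''$. With the new weights, $G'$ has the same $Y$-record weights as $G$, so one recursive call suffices.

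The positive numbers $|V(G')|-2$ and $|V(G'')|-2$ add up to $|V|-2$, so there are $O(|V|)$ calls. The total weight of the perfect matchings never increases in the recursion, and it bounds every edge weight. Hence the bit lengths remain polynomial. This proves Theorem 2, and with it Theorem 1. ∎

### 3.3 Interval Polynomial Matrices

We first show what happens when the library is allowed to vary.

**Theorem 3** If the library is part of the input, deciding Hurwitz stability of $\mathcal C$ is coNP-hard. This holds even when $G$ is planar and all nonzero $\mathcal P_{ij}$ are, up to sign, one interval polynomial $s+[1,a]$ with rational $a>1$.

Proof: Hamiltonicity of planar bipartite graphs is NP-complete [23]. We may assume that the given simple graph $\Gamma$ has $n\ge3$ rows and a perfect matching. Choose coherent signs for $\Gamma$, and place $\sigma_e(s+[1,a])$ in the position of each edge $e$.

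Put $u(s)=(s+1)/(s+a)$. It maps the closed right half plane onto the closed disc with diameter $[1/a,1]$, minus the point 1. So $\arg u$ fills the interval $[-\vartheta,\vartheta]$, where $\sin\vartheta=(a-1)/(a+1)$. Choose a rational $a$ with $O(\log n)$ bits such that

$$\frac{\pi}{n}<\vartheta<\frac{\pi}{n-1}.$$

If adjacent matchings of $G$ differ on a cycle of length $2\ell$, then $p_M/p_N=u^j$ with $|j|\le\ell$. Every conformal cycle of $\Gamma$ of length $2\ell$ attains $j=\ell$. The function $u^j$ takes a negative value in the closed right half plane exactly when $|j|\ge n$. By Lemma 1, $\mathcal C$ fails to be Hurwitz stable exactly when $\Gamma$ has a cycle of length $2n$. ∎

A *sign pattern* is an interval polynomial matrix in which every coefficient ranges over $(0,\infty)$, $(-\infty,0)$ or $\{0\}$. Its graph has one edge for each nonzero coefficient, with $p_e=\sigma_es^{w_e}$. Its members are the matrices $A(x)$ with all $x_e>0$.

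Call $w(M)=\sum_{e\in M}w_e$ the *degree* of $M$. The *blocks* are the components left after deleting the edges that lie in no perfect matching.

**Theorem 4** Consider a sign pattern of arbitrary size and degree whose graph has a perfect matching.

(a) All members are semistable if and only if the signs are coherent and adjacent perfect matchings differ in degree by at most 2.

(b) Suppose that all members are semistable. If some perfect matching has degree 0, and every block with a perfect matching of positive degree has one of odd degree, then almost all members are Hurwitz stable. Otherwise no member is.

(c) Suppose that every diagonal entry has nonzero constant and linear coefficients. Then all members are Hurwitz stable if and only if the conditions in (a) hold.

All these conditions can be decided in deterministic polynomial time.

Proof: (a) Let $\Omega$ be the open right half plane and $s_0=1$. Suppose that all members are semistable. Then $\det A(x)$ at $s=1$ has a constant sign for $x>0$. Each monomial $x^M$ can be made dominant, so the signs are coherent.

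For admissible $x$, the determinant is therefore a nonzero polynomial, and it is a limit of polynomials without roots in $\Omega$. By Hurwitz's theorem it has no root in $\Omega$. So semistability of the pattern is equivalent to $D$-stability of $\mathcal C$. Apply Lemma 1 and Theorem 1 with $\mathcal Q=\{s\}$. Here $W=\{0,\pm1,\pm2\}$.

(b) For a subgraph $H$ put $Z_H(s)=\sum x^Ms^{w(M)}$, summed over its perfect matchings. Up to sign, the determinant is the product of the $Z_H$ over the blocks. If no perfect matching has degree 0, then 0 is always a root. So assume that there is one, $M_0$.

If all degrees in a block $H$ are zero, then $Z_H$ has no roots. If they are all even but not all zero, then $Z_H$ is a nonconstant even polynomial, and is never Hurwitz stable.

Suppose that $H$ has a perfect matching of odd degree. We show that $Z_H$ is irreducible in $\mathbf R[x,s]$. It is homogeneous of degree one in the variables at each vertex. In any factorization, all variables at a vertex therefore occur in the same factor and in no other. Since $H$ is connected, one factor is free of $x$. That factor divides the coefficient 1 of a matching of degree 0, so it is constant.

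As $Z_H$ has both even and odd terms, $Z_H(s)$ and $Z_H(-s)$ are not proportional. Their resultant in $s$ is thus a nonzero polynomial in $x$. A root on the imaginary axis is common to both, so it occurs only for a set of $x$ of measure zero.

To test the conditions, find $M_0$ among the edges with $w_e=0$. A block has a matching of positive degree exactly when it has an edge with $w_e>0$. Direct the other edges from rows to columns and contract $M_0$. A block has a matching of odd degree exactly when its digraph has a closed walk with odd total $w$. This is a reachability problem.

(c) Necessity follows from (a). For sufficiency we use a Christoffel–Darboux identity, the perfect matching form of one due to Bencs [24]. Let $s=i\omega$ with $\omega>0$. Symmetrizing in $M$ and $N$ gives

$$2\operatorname{Im}\big(sZ_G'(s)\overline{Z_G(s)}\big)=\sum_{(M,N)}\big(w(M)-w(N)\big)\,x^Mx^N\operatorname{Im}\big(s^{w(M)}\bar s^{\,w(N)}\big).$$

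Write $w(M)-w(N)=\sum_Lw(L)$, and sum first over the pairs containing a given nontrivial loop $L$. The right side becomes

$$\sum_L w(L)\sin\frac{\pi w(L)}2\ \Big(\prod_{e\in L}x_e\omega^{w_e}\Big)\,|Z_{G-L}(s)|^2,$$

where $G-L$ is obtained by deleting the vertices of $L$. Since $|w(L)|\le2$, every term is nonnegative. Hence $Z_G(s)=0$ implies $Z_{G-L}(s)=0$ whenever $|w(L)|=1$.

The constant and linear terms of a diagonal entry form such a loop, and deleting it preserves the hypotheses. After $n$ deletions we reach the empty graph, whose polynomial is 1. This is a contradiction. Finally, $Z_G(0)>0$ because of the constant diagonal terms. So there is no root on the imaginary axis. ∎

**Remark 2** It is not enough to inspect the feedback cycles relative to the diagonal, as one does for $sI-A$. For $a,b,c>0$,

$$\det\begin{pmatrix}1&as&0&0\\-s&1&bs&0\\0&-1&1&cs\\0&0&-s&1\end{pmatrix}=1+bs+(a+c)s^2+acs^4 .$$

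The three feedback cycles have degrees 2, 1 and 2. However, the matchings giving $bs$ and $acs^4$ are adjacent and differ in degree by 3, so the pattern is not semistable. The sum (1) accounts for the cycles relative to all perfect matchings.

**Remark 3** The exponent of the running time in Theorem 1 depends on $D$ and $\mathcal Q$. It is large, and we make no claim of practical efficiency. For the families of [4], where the gains are known, the test is only sufficient. For sign patterns outside case (c), Theorem 4 does not decide whether the exceptional set of measure zero in (b) is empty. For $sI-A$ this is done by the colour test of [7], and its extension to all polynomial matrices is left open here.
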